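\documentclass[12pt,reqno]{amsproc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\HG}{H}

\begin{document}

\title{Reconstructing Functions at the Limit of Sampling Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ferry, Mischaikow and Nanda recover the homotopy class of a $\kappa$-Lipschitz map from samples displaced normally off its unknown domain, provided that the displacement is $O(1/\kappa)$. We determine how large the displacement can be. Suppose that the domain has reach at least $\tau$, the co-domain is known and has reach $\tau_\cY$, the samples are uniform before displacement, and the values are exact. As $\kappa\to\infty$, the worst-case threshold is asymptotic to $\frac12\tau^{1/3}(\pi\tau_\cY/\kappa)^{2/3}$. Below it, a sample of the same order as in their noiseless theorem determines the class. Above it, we construct a null-homotopic and an essential circle-valued map, on slightly different domains, which produce identically distributed data. This is one case of an asymptotically sharp inequality relating density, sampling noise and evaluation noise. The exponent $2/3$ is optimal for every domain and every pair of distinct homotopy classes, if one allows extra ambient dimensions and a factor of two in the reach. For noise of conditional mean zero, the worst-case threshold has order $\kappa^{-1/2}$.
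\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An experiment which measures the inputs and outputs of a nonlinear process rarely reveals the manifold on which the inputs lie. The measured inputs are scattered about that manifold, and its position must be inferred along with the process. For the topology of the manifold, a moderate amount of scatter does no harm. Niyogi, Smale and Weinberger \cite{NSW} recover the homotopy type of a compact submanifold $\cX\subset\R^n$ when the noise is as large as a fixed fraction of its \emph{reach} $\tau_\cX$. The reach, whose reciprocal is the condition number, is the largest number such that every point $\xi$ at a smaller distance from $\cX$ has a unique nearest point $\pi_\cX(\xi)\in\cX$. We call this nearest point the \emph{foot} of $\xi$.

Ferry, Mischaikow and Nanda extended this result from manifolds to maps. Here is their theorem for noisy data, with the explicit sample sizes omitted.

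\begin{thm}[{\cite[Thm 5.6]{FMN}}]\label{thm:fmn}
Let $f:\cX\to\cY$ be a $\kappa$-Lipschitz map of compact Euclidean submanifolds with $4\kappa\tau_\cX<(\sqrt2-1)\tau_\cY$. Suppose that one has
\begin{enumerate}
\item large samples from measures which are $r_\cX$- and $r_\cY$-conditioned about $\cX$ and $\cY$ in the sense of \cite[Sec.\ 7]{NSW},
\item radii $\epsilon_\cX,\epsilon_\cY$ allowed by \cite[Thm 7.1]{NSW} which satisfy $4\kappa(\epsilon_\cX+r_\cX)<\epsilon_\cY-r_\cY$, and
\item the value of $f$ at the foot of each point sampled near $\cX$, up to an error smaller than $\frac12(\epsilon_\cY-r_\cY)-\kappa(\epsilon_\cX+r_\cX)$.
\end{enumerate}
Then one can construct a simplicial map of nerves which represents the homotopy class of $f$ with high probability.
\end{thm}

The allowed radii satisfy $\epsilon_\cX>2r_\cX$ and $\epsilon_\cY<\tau_\cY$, so this theorem needs $r_\cX<\tau_\cY/12\kappa$. It is not evident that the noise must shrink with $\kappa$ at all. If $\cX$ were known, then one could replace each sample point by its foot and the sampling noise would disappear. We show that for unknown $\cX$ the truth lies between these extremes, at noise of order $\kappa^{-2/3}$.

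All manifolds below are smooth, compact, connected, of positive dimension and without boundary. Lipschitz constants refer to Euclidean distances. We fix a known co-domain $\cY\subset\R^m$, a dimension $k$, and parameters $\tau,\kappa>0$, $r\in[0,\tau)$, $d\in[0,\tau_\cY)$ and $\rho\ge0$.

\begin{defn}\label{def:explain}
A \emph{data set} is a finite list of pairs $(\xi,\eta)\in\R^n\times\R^m$. It is \emph{explained} by $(\cX,f)$ if the following conditions hold.
\begin{itemize}
\item[\bf Cnd:] $\cX\subset\R^n$ is a $k$-dimensional submanifold with $\tau_\cX\ge\tau$.
\item[\bf Lip:] $f:\cX\to\cY$ is $\kappa$-Lipschitz.
\item[\bf Nse:] Each $\xi$ lies within distance $r$ of $\cX$.
\item[\bf Img:] Each pair satisfies $\|\eta-f(\pi_\cX(\xi))\|\le d$.
\item[\bf Dns:] Each point of $\cX$ lies within distance $\rho$ of some foot $\pi_\cX(\xi)$.
\end{itemize}
The law of a random pair $(\xi,\eta)$ is \emph{generated} by $(\cX,f)$ if {\bf Cnd} and {\bf Lip} hold, {\bf Nse} and {\bf Img} hold almost surely, and $\pi_\cX(\xi)$ is uniformly distributed on $\cX$. We call $(\cX,f)$ and $(\cX',f')$ \emph{equivalent} if $\pi_{\cX'}$ restricts to a homotopy-equivalence $\cX\to\cX'$ and $f'\circ\pi_{\cX'}|_\cX$ is homotopic to $f$.
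\end{defn}

Our main result says that a single ratio governs whether the data must determine the homotopy class:
\begin{equation}\label{eq:theta}
\Theta=\frac{\kappa\left(\rho+\sqrt{2r^3/\tau}\right)}{\tau_\cY\arccos(d/\tau_\cY)}.
\end{equation}

\begin{thm}\label{thm:main}
For each $\varepsilon\in(0,1)$ there is a constant $c>0$, depending only on $\varepsilon$ and $d/\tau_\cY$, such that the following hold for every $k\geq 1$ whenever $r+\rho\le c\tau$.
\begin{enumerate}
\item If $\Theta\le1-\varepsilon$, then any two explanations of the same data set are equivalent.
\item If $\Theta\ge1+\varepsilon$ and $\cY$ is a round circle, then there are pairs $(\cX,f)$ and $(\cX',f')$, with diffeomorphic domains in $\R^{k+2}$, such that $f$ is null-homotopic and $f'$ is surjective on $\HG_1$. When $\rho>0$ they explain the same data set, and when $\rho=0$ they generate the same law.
\end{enumerate}
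\end{thm}

For random data, $\rho$ can be made small by drawing more points. Solving $\Theta=1$ at $\rho=0$ gives the critical noise level
\[
r_*=\left(\frac{\tau}{2}\right)^{1/3}\left(\frac{\tau_\cY\arccos(d/\tau_\cY)}{\kappa}\right)^{2/3},
\]
which equals $\frac12\tau^{1/3}(\pi\tau_\cY/\kappa)^{2/3}$ for exact evaluations. We write $\bar\kappa=\kappa\tau/\tau_\cY$ and $V=\vol(\cX)/\tau^k$, and we let $\delta\in(0,1)$ be a probability parameter.

\begin{cor}\label{cor:random}
Fix $\varepsilon\in(0,1)$ and $d/\tau_\cY$, and let $\bar\kappa$ be sufficiently large in terms of these and $k$.
\begin{enumerate}
\item Let $r\le(1-\varepsilon)r_*$ and put $\rho=\varepsilon\tau_\cY\arccos(d/\tau_\cY)/2\kappa$. Draw at least $CV\bar\kappa^k\log(V\bar\kappa/\delta)$ independent samples from a law generated by $(\cX,f)$, where $C=C(k,\varepsilon,d/\tau_\cY)$. With probability at least $1-\delta$, the data have an explanation and every explanation is equivalent to $(\cX,f)$.
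\item Let $r\ge(1+\varepsilon)r_*$, let $\cY$ be a round circle and let $n\ge k+2$. Whatever the sample size, every test of whether $f$ is null-homotopic errs with probability at least $1/2$ for some pair $(\cX,f)$ and some law which it generates.
\end{enumerate}
\end{cor}

The sample size in the first assertion has the same order as in the noiseless theorem \cite[Thm 1.2]{FMN}. In the second assertion the domain is determined up to Hausdorff distance $2r$, and $r/\tau$ may be very small. Thus the function is lost long before its domain is.

The formula (\ref{eq:theta}) also identifies the source of the restriction in Theorem \ref{thm:fmn}. The sample there is only required to be $r_\cX$-dense, so $\rho$ may be comparable to $r_\cX$, and then the order $1/\kappa$ cannot be improved. That order is the cost of gaps in the sample. The noise itself costs much less.

The exponent $2/3$ is not peculiar to circles. At this noise level, any two homotopy classes can be confused.

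\begin{thm}\label{thm:universal}
Given submanifolds $\cM\subset\R^n$ and $\cY\subset\R^m$, there is a constant $C$ such that the following holds for all sufficiently large $\kappa$. Put $\tau=\tau_\cM/2$, $r=C\kappa^{-2/3}$ and $d=0$. For any two $(\kappa/C)$-Lipschitz maps $f_0,f_1:\cM\to\cY$, there is a single law generated by both $(\cX,f)$ and $(\cX',f')$, where
\begin{enumerate}
\item $\cX=\cM\times\{0\}\subset\R^{3n}$ and $\cX'\subset\R^{3n}$ is a graph over $\cM$, and
\item $f$ and $f'$, regarded as maps on $\cM$, are homotopic to $f_0$ and $f_1$ respectively.
\end{enumerate}
\end{thm}

Statistical models often assume that the noise is \emph{centered}, meaning that $\E[\xi\mid\pi_\cX(\xi)]=\pi_\cX(\xi)$. This assumption changes the exponent but does not remove the obstruction.

\begin{thm}\label{thm:centered}
There are constants $c,C>0$, depending only on $k$ and $d/\tau_\cY$, such that the following hold when $\bar\kappa\ge C$.
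\begin{enumerate}
\item Let $r\le c\sqrt{\tau\tau_\cY/\kappa}$. From $CV\bar\kappa^{\max(k,3/2)}\log(V\bar\kappa/\delta)$ or more independent samples of a law generated by $(\cX,f)$ with centered noise, one can select a pair which is equivalent to $(\cX,f)$ with probability at least $1-\delta$.
\item Let $r\ge C\sqrt{\tau\tau_\cY/\kappa}$ and let $\cY$ be a round circle. Then two pairs with domains in $\R^{k+4}$ generate the same law, each with centered noise, although the images of their induced maps have different indices in $\HG_1(\cY;\Z)$.
\end{enumerate}
\end{thm}

These results concern the information contained in the data. Our procedures select an explanation, and we do not claim that this can be done efficiently or that our sample sizes are optimal. Once an explanation is available, the noiseless construction of \cite{FMN} turns it into a simplicial map. An unknown co-domain is treated in Remark \ref{rem:codomain}, and conditioned measures in Remark \ref{rem:conditioned}.

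The closest optimality results that we know concern spaces. Attali et al.\ \cite{Attali} treat density and noise as separate parameters, as we do, and find tight conditions for a union of balls to have the correct homotopy type. Balakrishnan et al.\ \cite{Bala} give minimax bounds for homology. For maps, other methods of recovering the action on homology appear in \cite{BEJM,EJM,HKMP}, and functions of the foot are studied as a regression model in \cite{CK}. We know of no earlier guarantee for the homotopy class on an unknown domain when $\kappa r/\tau_\cY$ is large and the noise is arbitrary, nor of a matching obstruction.

Normal noise is a standard model in manifold estimation \cite{AL,GPVW}. It is known that the manifold is not identifiable without centering \cite{Divol}, and that one distribution can be centered about several \emph{principal curves} \cite{DS}. Puchkin and Spokoiny \cite{PS} estimate feet under centered noise. Their bounds contain the product of the noise level with the error in the tangent space, together with a bias quadratic in the bandwidth, and both mechanisms are used in our positive results. The main work here is to convert uncertainty about the feet into a change of homotopy class while keeping the joint law of points and values exactly fixed, and to do so with no loss in the constant.

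Section \ref{sec:tools} collects facts about reach and states two rearrangement lemmas. Section \ref{sec:upper} proves the positive half of Theorem \ref{thm:main}. Section \ref{sec:lower} constructs the examples for Theorems \ref{thm:main} and \ref{thm:universal}, and Section \ref{sec:centered} treats centered noise. The rearrangement lemmas are proved in Section \ref{sec:rearrange}.

\section{Tubes and Couplings}\label{sec:tools}

From now on we rescale both Euclidean spaces so that $\tau=\tau_\cY=1$. This replaces $\kappa$ by $\bar\kappa$ and leaves $\Theta$ unchanged. Dots denote derivatives, and $\dist_\cM$ denotes geodesic distance in a manifold $\cM$.

\subsection{Tubes}

\begin{lem}\label{lem:reach}
Let $\cM$ be a submanifold of reach at least $1$, with nearest point projection $\pi$.
\begin{enumerate}
\item The vector $p-\pi(p)$ is normal to $\cM$ at $\pi(p)$. Conversely, $\pi(x+\nu)=x$ if $\nu$ is normal at $x$ and $\|\nu\|<1$. If $p$ and $q$ lie within $h<1$ of $\cM$, then $\|\pi(p)-\pi(q)\|\le\|p-q\|/(1-h)$.
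\item For all $x,y\in\cM$, the distance from $y$ to the affine tangent space at $x$ is at most $\|y-x\|^2/2$. Equivalently, $\cM$ misses the open unit balls about $x\pm\nu$ for every unit normal $\nu$ at $x$. Conversely, a submanifold with this property has reach at least $1$.
\item Unit speed geodesics satisfy $\|\ddot\gamma\|\le1$, and $\dist_\cM(x,y)\le2\arcsin(\|x-y\|/2)$ whenever $\|x-y\|<2$.
\item The injectivity radius of $\cM$ is at least $\pi$. For $s\le1/4$, the part of $\cM$ within Euclidean distance $s$ of one of its points has volume comparable to $s^{\dim\cM}$, with constants depending only on $\dim \cM$.
\end{enumerate}
\end{lem}

The first two assertions are from \cite[Thms 4.8 and 4.18]{Federer}, and the third is from \cite[Prop 6.1]{NSW} and \cite[Thm 1]{BLW}. For the fourth (compare \cite{AB}), the Gauss equation places all sectional curvatures in $[-2,1]$, and Fenchel's theorem shows that closed geodesics have length at least $2\pi$. Klingenberg's lemma and volume comparison then give the claims. In particular, two maps into $\cY$ are homotopic if their values at each point are at geodesic distance less than $\pi$.

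We also need the covering bound of \cite[Prop 3.2]{NSW} in the following simplified form.

\begin{prop}\label{prop:cover}
Let $\cX$ have dimension $k$, volume $V$ and reach at least $1$, and let $0<\rho<1/4$. Given at least $C_kV\rho^{-k}\log(C_kV\rho^{-k}/\delta)$ independent uniform points of $\cX$, with probability at least $1-\delta$ every point of $\cX$ lies within $\rho$ of one of them.
\end{prop}

\subsection{Couplings}

A \emph{coupling} of a probability measure is a random pair $(s,t)$ in which both $s$ and $t$ have that measure as their law. The next two lemmas show that maps in different homotopy classes can be rearrangements of each other, under a coupling which moves points only slightly. The first has the precise constant needed for Theorem \ref{thm:main}. Its parameters $\alpha$, $w$ and $A$ will account for evaluation noise, a gap in the sample and sampling noise respectively.

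\begin{lem}[\bf Rearrangement on a Line]\label{lem:line}
Let $\alpha,w,A\ge0$ satisfy $\alpha+w+A=\pi/2$. Let $J\ge1$ be an integer and put $L=(J+5)\pi/2$. There are $1$-Lipschitz functions $F,F':\R\to\R$ and a coupling $(s,t)$ of the uniform measure on $[-L,L]\setminus(-w,w)$ such that
\begin{enumerate}
\item $F(-L)=F(L)=F'(-L)=0$ and $F'(L)=-2\pi$,
\item $|s-t|\le2(1+1/J)A$ almost surely, and
\item $F(s)-F'(t)$ lies within $2\alpha$ of $2\pi\Z$ almost surely.
\end{enumerate}
\end{lem}

\begin{lem}[\bf Rearrangement on a Manifold]\label{lem:manifold}
Given submanifolds $\cM$ and $\cY$, there is a constant $C$ with the following property. If $K\ge1$ and $f_0,f_1:\cM\to\cY$ are $K$-Lipschitz, then there are $CK$-Lipschitz maps $g_0,g_1$, homotopic to $f_0,f_1$ respectively, and a coupling $(s,t)$ of the uniform measure on $\cM$ such that almost surely
\[
\|s-t\|\le C/K\qquad\text{and}\qquad g_0(s)=g_1(t).
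\]
\end{lem}

\section{Recovering Functions below the Threshold}\label{sec:upper}

Throughout this section, $\cX$ and $\cX'$ have reach at least $1$, their projections are $\pi$ and $\pi'$, and their Hausdorff distance is at most $h>0$. We assume that
\[
b:=\max(h,r,\rho)\le1/10.
\]
Since $\|\pi(\pi'(x))-x\|\le2h$ on $\cX$, the straight-line homotopy followed by $\pi$ joins $\pi\circ\pi'$ to the identity. By symmetry, $\pi':\cX\to\cX'$ is a homotopy-equivalence.

We begin by comparing tangent spaces. Working at the square root of the distance scale is familiar in manifold fitting (see for instance \cite{AS}), but we need the best leading constant. The argument is a geometric version of the proof of Landau's inequality for derivatives.

\begin{prop}\label{prop:angle}
Let $x\in\cX$ and $x'\in\cX'$ satisfy $\|x-x'\|\le2r$. If $\nu$ is a unit normal to $\cX$ at $x$ and $v$ is a unit tangent to $\cX'$ at $x'$, then $|\langle v,\nu\rangle|\le2\sqrt h+5r$.
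\end{prop}

\begin{proof}
Let $\gamma$ be the geodesic of $\cX'$ with $\gamma(0)=x'$ and $\dot\gamma(0)=v$. Fix $t>0$ and let $p$ be either of the vectors $\gamma(\pm t)-x$, so that $\|p\|\le t+2r$. The point $x+p$ lies within $h$ of $\cX$. By Lemma \ref{lem:reach}(2), both $\|p-\nu\|$ and $\|p+\nu\|$ are at least $1-h$, and squaring gives $|\langle p,\nu\rangle|\le h+\|p\|^2/2$. Lemma \ref{lem:reach}(3) gives $\|\gamma(t)-\gamma(-t)-2tv\|\le t^2$. Hence
\[
2t\,|\langle v,\nu\rangle|\le t^2+2h+(t+2r)^2.
\]
The choice $t=\sqrt{h+2r^2}$ yields $|\langle v,\nu\rangle|\le2\sqrt{h+2r^2}+2r\le2\sqrt h+5r$.
\end{proof}

The two feet of a sample point may be $2r$ apart. However, they nearly coincide once $\cX$ is identified with $\cX'$.

\begin{prop}\label{prop:feet}
Let $\xi$ lie within $r$ of both manifolds, with feet $x=\pi(\xi)$ and $x'=\pi'(\xi)$. Then
\[
\|\pi'(x)-x'\|\le\frac{2r\sqrt h+5r^2}{1-2r}.
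\]
\end{prop}

\begin{proof}
Let $T$ be the component of $x-x'$ tangent to $\cX'$ at $x'$. In the sum $x-x'=(x-\xi)+(\xi-x')$, the second term is normal to $\cX'$ at $x'$. The first is normal to $\cX$ at $x$ and has length at most $r$. Proposition \ref{prop:angle} therefore gives $\|T\|\le2r\sqrt h+5r^2$. Both $x$ and $x-T$ lie within $2r$ of $x'$, and $\pi'(x-T)=x'$. Now apply Lemma \ref{lem:reach}(1).
\end{proof}

\begin{prop}\label{prop:close}
If $(\cX,f)$ and $(\cX',f')$ explain the same data set, then for every $z\in\cX$,
\[
\dist_\cY\big(f(z),f'(\pi'(z))\big)\le2\arcsin d+(1+3b)\,\kappa\left(2\rho+2r\sqrt h+5r^2\right).
\]
The two pairs are equivalent if the right side is smaller than $\pi$.
\end{prop}

\begin{proof}
By {\bf Dns}, there is a data point $(\xi,\eta)$ whose foot $x=\pi(\xi)$ satisfies $\|z-x\|\le\rho$. Put $x'=\pi'(\xi)$. Lemma \ref{lem:reach}(1) and Proposition \ref{prop:feet} give
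\[
\|\pi'(z)-x'\|\le\frac{\rho+2r\sqrt h+5r^2}{1-2b}\le3b.
\]
By Lemma \ref{lem:reach}(3), points at Euclidean distance at most $3b$ have geodesic distance at most $1+b^2$ times as large. Since $(1+b^2)/(1-2b)\le1+3b$, we obtain
\[
\dist_\cX(z,x)+\dist_{\cX'}(x',\pi'(z))\le(1+3b)\left(2\rho+2r\sqrt h+5r^2\right).
\]
By {\bf Lip}, the maps $f$ and $f'$ stretch lengths of curves by at most $\kappa$. By {\bf Img} we have $\|f(x)-f'(x')\|\le2d$, so $\dist_\cY(f(x),f'(x'))\le2\arcsin d$. The triangle inequality proves the estimate, and Lemma \ref{lem:reach}(4) proves the last assertion.
\end{proof}

For two explanations of one data set, {\bf Dns} and {\bf Nse} allow us to take $h=b=2r+\rho$. Concavity of the square root gives $r\sqrt{2r+\rho}\le\sqrt{2r^3}+\rho\sqrt{r/8}$, and hence
\begin{equation}\label{eq:simplify}
2\rho+2r\sqrt h+5r^2\le2\left(1+2\sqrt r\right)\left(\rho+\sqrt{2r^3}\right).
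\end{equation}
The bound in Proposition \ref{prop:close} is then at most
\[
2\arcsin d+2(1+3h)\left(1+2\sqrt r\right)\Theta\arccos d.
\]
This is smaller than $\pi$ whenever $(1+3h)(1+2\sqrt r)\Theta<1$, which proves Theorem \ref{thm:main}(1).

In Corollary \ref{cor:random}(1) we have $\Theta\le(1-\varepsilon)^{3/2}+\varepsilon/2\le1-\varepsilon/2$, and $r+\rho\to0$ as $\kappa\to\infty$. By Proposition \ref{prop:cover}, the true pair explains the data with probability at least $1-\delta$. That assertion therefore follows as well.

\begin{rem}\label{rem:codomain}
Suppose that the co-domain is also unknown, so that $f$ and $f'$ take values in two candidates $\cY$ and $\cY'$. As in Theorem \ref{thm:fmn}, let $\cU$ be the union of open $\epsilon_\cY$-balls about a sample which is $r_\cY$-dense in both. Then $\cU$ contains the open ball of radius $\epsilon_\cY-r_\cY$ about each value of $f$ or $f'$. The proof of Proposition \ref{prop:close} also bounds $\|f(z)-f'(\pi'(z))\|$, with $2d$ in place of $2\arcsin d$. By (\ref{eq:simplify}), the straight-line homotopy from $f$ to $f'\circ\pi'$ stays in $\cU$ as soon as
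\[
d+(1+3h)\left(1+2\sqrt r\right)\kappa\left(\rho+\sqrt{2r^3}\right)<\epsilon_\cY-r_\cY.
\]
So for a fixed positive margin $\epsilon_\cY-r_\cY-d$, noise of order $\kappa^{-2/3}$ is still tolerated. We do not claim that the constants in this variant are sharp.
\end{rem}

\section{Concealing Functions above the Threshold}\label{sec:lower}

All of our examples follow one pattern. Let $\cX$ and $\cX'$ have reach at least $1$. A \emph{witness} for points $x\in\cX$ and $x'\in\cX'$ is a point $\xi$ such that $\xi-x$ is normal to $\cX$ at $x$, $\xi-x'$ is normal to $\cX'$ at $x'$, and both vectors have length at most $r$. By Lemma \ref{lem:reach}(1), the two feet of $\xi$ are $x$ and $x'$. If moreover $\|f(x)-f'(x')\|\le2d$, then
\begin{equation}\label{eq:datum}
(\xi,\eta)=\left(\xi,\ \tfrac12\big(f(x)+f'(x')\big)\right)
\end{equation}
satisfies {\bf Nse} and {\bf Img} for both $(\cX,f)$ and $(\cX',f')$. When $x$ and $x'$ are random and each is uniformly distributed, two $\kappa$-Lipschitz maps related in this way generate the same law.

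\subsection{Crossing Curves}

Here we prove Theorem \ref{thm:main}(2), with $\cY$ the unit circle in $\C$. Fix a smooth simple closed plane curve $\cC$ of reach at least $1$ which meets the disk of radius $3$ about the origin exactly in its horizontal diameter. We deform $\cC$ in two opposite ways, so that the resulting curves cross at nearly the largest angle permitted by Proposition \ref{prop:angle}.

\begin{prop}\label{prop:curves}
For each $\lambda\in(1,\sqrt2)$ there is $a>0$ such that the following holds for all sufficiently small $r>0$. There are closed plane curves $\cX,\cX'$ of equal length and of reach at least $1$, with arc length parametrizations $\gamma,\gamma'$, such that
\begin{enumerate}
\item $\gamma(s)$ and $\gamma'(s)$ have a witness for every $s$, and
\item in the disk of radius $a\sqrt r$ about the origin, the curves are the diameters
\[
\gamma(s)=s(\cos\vartheta,\sin\vartheta),\qquad\gamma'(s)=s(\cos\vartheta,-\sin\vartheta),\qquad\text{where }\tan\vartheta=\lambda\sqrt{r/(1+r)}.
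\]
\end{enumerate}
\end{prop}

\begin{proof}
Put $x_1=(2-\lambda^2)/2\lambda$ and $x_2=x_1+\lambda$. Consider the odd function which equals $\lambda x$ on $[0,x_1]$, equals $1-(x-x_2)^2/2$ on $[x_1,x_2+1]$, equals $(x_2+2-x)^2/2$ on $[x_2+1,x_2+2]$, and vanishes thereafter. It is continuously differentiable. Convolving with a narrow even mollifier gives a smooth compactly supported function $U$ with
\[
|U|\le1,\qquad|\dot U|\le\sqrt2,\qquad|\ddot U|\le1,\qquad U(x)=\lambda x\ \text{ for }|x|\le x_1/2.
\]
Let $r_0=r/(1+r)$ and $u(x)=r_0U(x/\sqrt{r_0})$. Form $\cX$ and $\cX'$ by replacing the horizontal diameter in $\cC$ with the graphs of $u$ and $-u$. For small $r$ the modified arcs lie in the unit disk. The two curves have equal length, and we parametrize both from the origin towards the right. Then (2) holds with $a=x_1/3$.

To bound the reach, we check the inequality of Lemma \ref{lem:reach}(2) for each pair of points. It is trivial at distances of $2$ or more, and it is inherited from $\cC$ if neither point lies on the modified arc. Any remaining pair lies in the disk of radius $3$, hence on the graph, where the inequality follows from $|\ddot u|\le1$.

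The normals at $(x,u(x))$ and $(x,-u(x))$ both pass through $(x+u(x)\dot u(x),0)$. This point lies at distance $|u|\sqrt{1+\dot u^2}\le r_0\sqrt{1+2r_0}\le r$ from each of them. Away from the modified arcs, $\gamma(s)=\gamma'(s)$ is its own witness. This proves (1).
\end{proof}

After decreasing $\kappa$, we may assume that $\Theta=1+\varepsilon$. Thus
\begin{equation}\label{eq:critical}
\kappa\left(\rho+\sqrt{2r^3}\right)=(1+\varepsilon)\arccos d.
\end{equation}
Choose $J$ and $\lambda$, depending only on $\varepsilon$, so that $(1+1/J)\sqrt2/\lambda\le1+\varepsilon/2$. Put $\alpha=\arcsin d$ and $L=(J+5)\pi/2$. Implied constants below depend only on $\varepsilon$ and $d$. There are two cases.
\begin{itemize}
\item If $\kappa\rho>\arccos d$, take $w=\arccos d$, $A=0$ and $\cX=\cX'=\cC$. Let $\gamma=\gamma'$ be the arc length parametrization from the origin. By (\ref{eq:critical}), we have $L/\kappa<1$ when $c$ is small.
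\item Otherwise, take $w=\kappa\rho/(1+\varepsilon)$ and $A=\kappa\sqrt{2r^3}/(1+\varepsilon)$, and use the curves of Proposition \ref{prop:curves}. Here (\ref{eq:critical}) gives $\kappa\sqrt{2r^3}\ge\varepsilon\arccos d$. So $1/\kappa=O(r^{3/2})$, and $L/\kappa<a\sqrt r$ when $c$ is small.
\end{itemize}
In both cases $\alpha+w+A=\pi/2$, and each curve meets the disk of radius $L/\kappa$ in a diameter. Take $F$ and $F'$ from Lemma \ref{lem:line} and define
\[
f(\gamma(s))=e^{iF(\kappa s)},\qquad f'(\gamma'(s))=e^{iF'(\kappa s)}\qquad\text{for }|s|\le L/\kappa,
\]
with both maps equal to $1$ elsewhere. Then $f$ has degree $0$ and $f'$ has degree $\pm1$. Both maps are $\kappa$-Lipschitz on their diameters. If $p$ lies on the diameter and $q$ lies outside the disk, then $|f(p)-f(q)|\le L-\kappa\|p\|\le\kappa\|p-q\|$, and likewise for $f'$. Thus {\bf Lip} holds.

Rescale the coupling of Lemma \ref{lem:line} by $1/\kappa$, and extend it by $s=t$ over the rest of the parameter circle, weighting the two parts by length. This gives a coupling $(s,t)$ of the uniform measure on the complement of the arc $(-w/\kappa,w/\kappa)$. By Lemma \ref{lem:line}(3), almost surely
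\[
|f(\gamma(s))-f'(\gamma'(t))|\le2\sin\alpha=2d.
\]

\begin{prop}\label{prop:witness}
If $c$ is sufficiently small, then $\gamma(s)$ and $\gamma'(t)$ almost surely have a witness.
\end{prop}

\begin{proof}
This is already known when $s=t$. If $s\ne t$, then we are in the second case, with $|s|,|t|\le L/\kappa$ and $|s-t|\le2(1+1/J)A/\kappa$. The normals at $\gamma(s)$ and $\gamma'(t)$ meet at
\[
\xi=\left(\frac{s+t}{2\cos\vartheta},\ \frac{s-t}{2\sin\vartheta}\right).
\]
The distance from $\xi$ to either point is at most
\[
\frac{|s-t|}{2\tan\vartheta}+\frac{|s+t|}{2}\tan\vartheta
\le\frac{(1+1/J)\sqrt2\,\sqrt{1+r}}{(1+\varepsilon)\lambda}\,r+\frac{L\sqrt{2r}}{\kappa}
\le\frac{1+\varepsilon/2}{1+\varepsilon}\,r+O(r^2),
\]
which is at most $r$ when $r$ is small.
\end{proof}

Now form the random pair (\ref{eq:datum}). If $k\ge2$, multiply both curves by the unit sphere $S^{k-1}\subset\R^k$, let the maps ignore the new factor, and append an independent uniform point of the sphere to $\xi$. Nearest point projection acts on each factor separately, so the reach is still at least $1$.

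If $\rho=0$, then $w=0$. Both feet are uniform, and the two pairs generate the same law. If $\rho>0$, then every point of either domain lies within $w/\kappa<\rho$ of the support of the corresponding foot. Almost surely, a sufficiently long independent sample therefore satisfies {\bf Dns} for both domains. This completes the proof of Theorem \ref{thm:main}. Applying it with $\rho=0$ and noise level $(1+\varepsilon)r_*$ proves Corollary \ref{cor:random}(2), because the error probabilities of any test under the two pairs sum to $1$.

\begin{rem}\label{rem:conditioned}
The conditioned measures of Theorem \ref{thm:fmn} need not have uniform feet, but they must give positive mass to every ball centered on the manifold. Our examples can be made to do so. Mix the common law with the noiseless law of $(\cX,f)$ or of $(\cX',f')$, giving the noiseless part weight $\theta$. The two mixtures have uniform feet and differ by at most $\theta$ in total variation. A test based on $M$ samples then errs with probability at least $(1-M\theta)/2$ on one of them. Hence this requirement alone yields no bound on the sample size above the threshold.
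\end{rem}

\subsection{Spirals}

We now prove Theorem \ref{thm:universal}. With our normalization, $\tau_\cM=2$. Let $C_0\geq 1$ be the constant of Lemma \ref{lem:manifold}, put $K=\kappa/C_0$, and let $g_0,g_1$ and $(s,t)$ be supplied by that lemma. Since $s-t$ may point in any direction, we tilt all tangent directions at once, using spirals in the manner of Nash \cite{Nash}. Put $a=K^{-2/3}$ and $\omega=1/(2\sqrt a)$, and define $\Phi:\R^n\to\R^n\times\C^n$ by
\[
\Phi(t)=\left(t,\ ae^{i\omega t_1},\ldots,ae^{i\omega t_n}\right).
\]

\begin{prop}
The graph $\cX'=\Phi(\cM)$ has reach at least $1$, and $\Phi$ carries the uniform measure on $\cM$ to the uniform measure on $\cX'$.
\end{prop}

\begin{proof}
The derivative of $\Phi$ multiplies all lengths by $\sqrt{1+a^2\omega^2}\le\sqrt2$, which proves the second claim. For $p,q\in\cM$, write $q-p=v+e$, where $v$ is tangent at $p$ and $\|e\|\le\|q-p\|^2/4$. Taylor's theorem and $a\omega^2=1/4$ give
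\[
\|\Phi(q)-\Phi(p)-D_p\Phi(v)\|\le\left(\frac18+\frac{\sqrt2}4\right)\|q-p\|^2\le\frac12\|\Phi(q)-\Phi(p)\|^2.
\]
The first claim follows from Lemma \ref{lem:reach}(2).
\end{proof}

Define $f(p,0)=g_0(p)$ on $\cX=\cM\times\{0\}$ and $f'(\Phi(p))=g_1(p)$ on $\cX'$. Both maps are $\kappa$-Lipschitz, and $f(s,0)=f'(\Phi(t))$ almost surely. Put
\[
\xi=(s,z_1,\ldots,z_n),\qquad z_j=e^{i\omega t_j}\left(a-i\,\frac{s_j-t_j}{a\omega}\right).
\]
The vector $\xi-(s,0)$ is normal to $\cX$. The inner product of $\xi-\Phi(t)$ with $\partial\Phi/\partial t_j$ is $(s_j-t_j)-(s_j-t_j)=0$, so $\xi-\Phi(t)$ is normal to $\cX'$. Both vectors have length at most
\[
a\sqrt n+\|s-t\|+\frac{2\|s-t\|}{\sqrt a}=O\left(K^{-2/3}\right).
\]
For a suitable $C\ge C_0$ and all large $\kappa$, the point $\xi$ is therefore a witness with $r=C\kappa^{-2/3}<1$. The law of (\ref{eq:datum}) is generated by both pairs, which proves Theorem \ref{thm:universal}.

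\section{Robustness to Centered Noise}\label{sec:centered}

Centering restricts the distance between candidate domains, and Proposition \ref{prop:close} converts this into a better noise bound. The required restriction comes from local averaging, as in \cite{PS}. We give a direct proof suited to our hypotheses.

\subsection{Balanced Explanations}

Put $\ell=\kappa^{-1/2}\le1/12$ and $\psi_z(x)=\max(0,1-\|x-z\|/\ell)$. By Lemma \ref{lem:reach}(4), there are $0<c_1\le C_1$, depending only on $k$, such that for every $z\in\cX$,
\[
\int_\cX\psi_z\ge c_1\ell^k\qquad\text{and}\qquad\vol\{x\in\cX:\|x-z\|\le3\ell\}\le C_1\ell^k.
\]
Let $B=8C_1/c_1$. We supplement Definition \ref{def:explain} as follows. Sums run over the data, and $x$ denotes the foot of $\xi$.
\begin{itemize}
\item[\bf Scl:] We have $r\le c\ell$ and $\rho=c\ell^2$, where $0<c\le1/(10B)$.
\item[\bf Bal:] For each $z\in\cX$, the weight $S_z=\sum\psi_z(x)$ satisfies
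\[
\Big\|\sum\psi_z(x)(\xi-x)\Big\|\le\ell^2S_z\qquad\text{and}\qquad\#\{\xi:\|x-z\|\le2\ell\}\le BS_z.
\]
\end{itemize}
We assume {\bf Scl} throughout this subsection, and call an explanation \emph{balanced} if it satisfies {\bf Bal}. Note that $S_z>0$ by {\bf Dns}.

\begin{prop}\label{prop:balanced}
The domains of two balanced explanations of one data set are at Hausdorff distance at most $9B\ell^2$.
\end{prop}

\begin{proof}
Let $h>0$ be the Hausdorff distance, so that $h\le2r+\rho\le\ell/3$. By symmetry, we may assume that $h=\|z-z'\|$ with $z\in\cX$ and $z'=\pi'(z)$. The unit vector $\nu=(z-z')/h$ is normal to $\cX'$ at $z'$. It is also normal to $\cX$ at $z$, since it is the gradient of the distance to $\cX'$ and $z$ maximizes that distance on $\cX$.

For a data point with feet $x$ and $x'$, put $w=\psi_z(x)$ and $w'=\psi_{z'}(x')$. If either weight is positive, then $\|x-z\|$ and $\|x'-z'\|$ are both at most $\ell+2r+h\le2\ell$. When $w>0$, Lemma \ref{lem:reach}(2) gives
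\begin{equation}\label{eq:gap}
\langle x-x',\nu\rangle=h+\langle x-z,\nu\rangle-\langle x'-z',\nu\rangle\ge h-3\ell^2.
\end{equation}
Proposition \ref{prop:feet} gives $\|x-x'\|\le h+\frac54(2r\sqrt h+5r^2)\le3h+\ell^2$, so $|w-w'|\le(4h+\ell^2)/\ell$. By the second part of {\bf Bal},
\[
\sum w'\le BS_z\qquad\text{and}\qquad\sum|w-w'|\le BS_z(4h+\ell^2)/\ell.
\]
Now take the inner product of $\nu$ with the identity
\[
\sum w(x-x')=\sum w'(\xi-x')+\sum(w-w')(\xi-x')-\sum w(\xi-x).
\]
Using (\ref{eq:gap}), the first part of {\bf Bal} for both domains, and $r\le\ell/(10B)$, we find after dividing by $S_z$ that
\[
h-3\ell^2\le B\ell^2+\tfrac1{10}(4h+\ell^2)+\ell^2.
\]
Since $B\ge1$, this implies $h\le9B\ell^2$.
\end{proof}

\begin{prop}\label{prop:truth}
Under the hypotheses of Theorem \ref{thm:centered}(1), with $C$ large in terms of $k$ and $c$, the true pair is a balanced explanation with probability at least $1-\delta$.
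\end{prop}

\begin{proof}
By Proposition \ref{prop:cover}, {\bf Dns} fails with probability at most $\delta/2$. Let $M$ be the sample size and put $\Lambda=M\ell^k/V$. For fixed $y\in\cX$, consider the inequalities
\begin{equation}\label{eq:net}
S_y\ge\tfrac12c_1\Lambda,\qquad\#\{\xi:\|x-y\|\le3\ell\}\le2C_1\Lambda,\qquad\Big\|\sum\psi_y(x)(\xi-x)\Big\|\le\tfrac14\ell^2S_y.
\end{equation}
Chernoff's bounds apply to the first two. For the third we use the vector Hoeffding inequality \cite[Thm 3.5]{Pinelis}: independent mean zero Euclidean vectors with norms at most $b_j$ have a sum of norm at least $t$ with probability at most $2\exp(-t^2/2\sum b_j^2)$. Conditionally on the feet, our summands have mean zero and we may take $\sum b_j^2\le r^2S_y\le\ell^2S_y$. Altogether, (\ref{eq:net}) fails with probability at most $4\exp(-c_2\ell^2\Lambda)$, where $c_2>0$ depends only on $k$.

Choose an $\ell^2/(2B)$-net of $\cX$ with $O(V\kappa^k)$ points. Since $\ell^2\Lambda=M\kappa^{-k/2-1}/V$ and $k/2+1\le\max(k,3/2)$, the inequalities (\ref{eq:net}) hold throughout the net with probability at least $1-\delta/2$.

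Given $z\in\cX$, let $y$ be a nearest net point. The values of $\psi_z$ and $\psi_y$ differ by at most $\ell/(2B)$, and they differ at no more than $2C_1\Lambda\le BS_y/2$ feet. So $\sum|\psi_z(x)-\psi_y(x)|\le\ell S_y/4$, and in particular $S_z\ge S_y/2$. The vector sum at $z$ has norm at most $(\ell^2+r\ell)S_y/4\le\ell^2S_z$. The number of feet within $2\ell$ of $z$ is at most $BS_y/2\le BS_z$. This is {\bf Bal}.
\end{proof}

For two balanced explanations, Proposition \ref{prop:balanced} shows that the bound in Proposition \ref{prop:close} is at most
\[
2\arcsin d+\tfrac{13}{10}\left(2c+6c\sqrt B+5c^2\right).
\]
This is smaller than $\pi$ when $c$ is small in terms of $k$ and $d$. By Proposition \ref{prop:truth}, selecting any balanced explanation proves Theorem \ref{thm:centered}(1).

\subsection{A Circle and a Helix}

The opposite bound needs a law which is exactly centered about two manifolds at once. We use exponential B-splines (see \cite{UB}) to control the conditional expectations.

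\begin{prop}\label{prop:spline}
Let $N$ and $\omega$ be integers with $2\le\omega\le(N-1)/2$. There is a symmetric real random variable $u$, with $|u|\le32/N$ and $\E u^2\ge3/N^2$, such that
\begin{enumerate}
\item the angles $s=(N+1)u$ and $t=Nu$ are each uniform in $\R/2\pi\Z$,
\item $\E[e^{\pm iu}\mid t]$ is constant, and
\item $\E[e^{\pm iju}\mid s]$ is constant for $j=\omega-1,\omega,\omega+1$.
\end{enumerate}
\end{prop}

\begin{proof}
For integers $1\le j\le P/2$, convolve the function $e^{ijv}\mathbf 1_{|v|\le\pi/P}$ with its complex conjugate. The result is
\[
j^{-1}\sin\big(j(2\pi/P-|v|)\big)\,\mathbf 1_{|v|\le2\pi/P},
\]
which is even and non-negative. Let $v_{j,P}$ have a density proportional to it. By the convolution theorem, the characteristic function of $v_{j,P}$ vanishes at $\pm j+Pl$ for every integer $l\ne0$.

Let $u$ be the sum of six independent variables: $v_{1,N}$, the three variables $v_{j,N+1}$ with $|j-\omega|\le1$, and uniform variables on $[-\pi/P,\pi/P]$ for $P=N$ and $P=N+1$. Then $|u|\le10\pi/N$. The uniform summands give (1) and the bound $\E u^2\ge\pi^2/3N^2$. For each of our four pairs $(j,P)$ we have $\E[e^{\pm iju}e^{ilPu}]=0$ for all $l\ne0$. So the conditional expectations in (2) and (3) have no non-constant Fourier modes.
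\end{proof}

Take $N=\lfloor\kappa\rfloor$, $\omega=\lfloor\sqrt N/20\rfloor$ and $R=10$, with $\kappa$ large. Define positive numbers $a$ and $b$ by
\begin{equation}\label{eq:ab}
b=R\,\E\cos u,\qquad a^2=\frac{Rb\,\E[\sin u\sin\omega u]}{\omega\,\E\cos\omega u}.
\end{equation}
Since $\omega|u|=O(N^{-1/2})$, we have $b\to R$ and $a^2/(R^2\E u^2)\to1$ as $N\to\infty$. For large $N$, it follows that $9\le b\le R$, that $R/N\le a\le33R/N$, and that $a\omega^2\le b$. In $\C^2$, let $\cX$ be the circle of points $(Re^{is},0)$, and let $\cX'$ be the closed helix
\[
\gamma(t)=\left(be^{it},ae^{i\omega t}\right).
\]
Two points of the helix whose parameters differ by $\theta\in[0,\pi]$ are at least $2b\theta/\pi$ apart. Each lies within $(b+a\omega^2)\theta^2/2\le b\theta^2$ of the tangent line at the other. Since $b\ge\pi^2/2$, Lemma \ref{lem:reach}(2) shows that $\cX'$ has reach at least $1$. Define
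\[
f(Re^{is},0)=e^{iNs},\qquad f'(\gamma(t))=e^{i(N+1)t}.
\]
The Lipschitz constants of these maps are at most $(N+1)/b\le\kappa$.

Now let $s$ and $t$ be the random angles of Proposition \ref{prop:spline}. The points $x=(Re^{is},0)$ and $x'=\gamma(t)$ are uniform on their curves, and $f(x)=e^{iN(N+1)u}=f'(x')$. Put
\[
\xi=\left(Re^{is},\ (a+iq)e^{i\omega t}\right),\qquad\text{where }q=-\frac{Rb\sin u}{a\omega}.
\]
Using $s-t=u$, we obtain
\[
\xi-x=\left(0,\ e^{i\omega s}e^{-i\omega u}(a+iq)\right),\qquad\xi-x'=\left((Re^{iu}-b)e^{it},\ iqe^{i\omega t}\right).
\]
The first vector is normal to $\cX$. The second has inner product $Rb\sin u+a\omega q=0$ with $\dot\gamma(t)$. Since $|q|\le32R/\omega$, both have length $O(\kappa^{-1/2})$. So $\xi$ is a witness when $r\ge C\kappa^{-1/2}$.

It remains to check centering. By Proposition \ref{prop:spline}(2) and the symmetry of $u$, we have $\E[Re^{iu}\mid t]=b$ and $\E[q\mid t]=0$. Hence $\E[\xi-x'\mid x']=0$. The expression $e^{-i\omega u}(a+iq)$ is a linear combination of $e^{-iju}$ for $|j-\omega|\le1$. By Proposition \ref{prop:spline}(3), symmetry and (\ref{eq:ab}), its conditional expectation given $s$ is
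\[
a\,\E\cos\omega u-\frac{Rb}{a\omega}\,\E[\sin u\sin\omega u]=0.
\]
Hence $\E[\xi-x\mid x]=0$ too. Thus maps of degrees $N$ and $N+1$ generate the same law, each with centered noise. For $k\ge2$ we multiply by $S^{k-1}$ as in Section \ref{sec:lower}. This completes the proof of Theorem \ref{thm:centered}.

\section{A Proof of the Rearrangement Lemmas}\label{sec:rearrange}

Suppose that two continuous maps $g_0,g_1$ on a compact metric space send a probability measure to the same law. Then that measure has a coupling with $g_0(s)=g_1(t)$: draw the common value first, and then draw $s$ and $t$ from the two conditional distributions given that value. In both proofs we apply this observation on each piece of a fine partition.

\subsection{The Line}

We construct an oscillation of slowly growing amplitude which spends equal time at opposite values during each swing. Put $\sigma=A/J$. For $0\le j<J$, the $j$-th \emph{swing} is the path which
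\begin{enumerate}
\item descends from $-j\sigma$ to $-(j+1)\sigma$ at speed $1$,
\item rises to $j\sigma$ at speed $1$, and
\item rises further to $(j+1)\sigma$ at speed $1/2$.
\end{enumerate}
Its duration is $(2j+4)\sigma\le2(1+1/J)A$. The time it spends at the level $y$ has density $1$ for $|y|<j\sigma$ and density $2$ for $j\sigma<|y|<(j+1)\sigma$. So the swing and its negative have the same distribution.

Multiply the $j$-th swing by $(-1)^{J-1-j}$ and concatenate. The result is a $1$-Lipschitz path $g$ from $0$ to $A$, of duration $(J+3)A$. On the time interval of each swing there is a coupling of the uniform measure with $g(s)=-g(t)$. If $A=0$, the swings are omitted.

Define $\varphi$ on $(-\infty,-w]$ so that it is first zero, then rises to $\alpha$ at speed $1$, and then follows $\alpha+g$, finishing at time $-w$. Its final value is $\alpha+A=\pi/2-w$. Extend it by
\[
\varphi(s)=\pi/2+s\quad\text{for }|s|\le w,\qquad\varphi(s)=\pi-\varphi(-s)\quad\text{for }s\ge w.
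\]
Then $\varphi$ is $1$-Lipschitz. Since $w+(J+3)A+\alpha\le L-\pi$, it equals $0$ to the left of $-(L-\pi)$ and $\pi$ to the right of $L-\pi$.

On $[-L,L]\setminus(-w,w)$, use the couplings above on the swings, their reflections on the reflected swings, and $s=t$ elsewhere, weighting each interval by its length. This coupling satisfies (2). On the left of the gap, $\varphi(s)+\varphi(t)$ equals $2\alpha$ on the swings and lies in $[0,2\alpha]$ elsewhere. On the right it lies in $[2\pi-2\alpha,2\pi]$.

Finally, let $\chi$ rise from $0$ to $\pi$ at speed $1$ on $[L-\pi,L]$ and be constant on either side. Put $F=\varphi-\chi$ and $F'=-\varphi-\chi$. These functions satisfy (1), and they are $1$-Lipschitz because $\varphi$ and $\chi$ vary on non-overlapping intervals. Almost surely $\chi(s)=\chi(t)$, so $F(s)-F'(t)=\varphi(s)+\varphi(t)$. This gives (3) and proves Lemma \ref{lem:line}.

\subsection{General Manifolds}

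Here $k=\dim\cM$, and $C$ denotes various constants depending only on $\cM$ and $\cY$. Choose a smooth triangulation of $\cM$. The part of a $k$-simplex on which a given barycentric coordinate is largest is a smoothly embedded cube, parametrized by the ratios of the other coordinates to that one. Subdivide each such cube into $\lceil K\rceil^k$ equal parts. This tiles $\cM$ by cells of diameter at most $C/K$.

Each cell has a parametrization $\psi$ by $Q=[-1,1]^k$ such that $K\psi$ is $C$-bi-Lipschitz. The normalized volume of the cell pulls back to a $C$-Lipschitz density $p$ on $Q$ with $1/C\le p\le C$. We will modify $f_0$ and $f_1$ inside each cell so that they have the same distribution there.

Write non-zero points of $Q$ as $\lambda\theta$, with $0<\lambda\le1$ and $\theta\in\partial Q$. Let $\gamma:[-1/2,1/2]\to\cY$ be a minimizing geodesic from $f_0(\psi(0))$ to $f_1(\psi(0))$. Define $H:\partial Q\times[-1,1]\to\cY$ by
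\[
H(\theta,v)=\begin{cases}
f_0\circ\psi\big((-2v-1)\theta\big)&v\le-1/2,\\
\gamma(v)&|v|\le1/2,\\
f_1\circ\psi\big((2v-1)\theta\big)&v\ge1/2.
\end{cases}
\]
This map is $C$-Lipschitz. On the shell $1/2\le\lambda\le1$, put
\[
T(\lambda\theta)=\frac{\int_\lambda^1l^{k-1}p(l\theta)\,dl}{\int_{1/2}^1l^{k-1}p(l\theta)\,dl}.
\]
The function $T$ is also $C$-Lipschitz. For a point of the shell drawn with density proportional to $p$, the value $T$ is uniform on $[0,1]$ and independent of $\theta$.

Let $\beta$ be the piecewise linear function on $[0,1]$ with values $-1,0,1,0$ at $0,\frac12,\frac34,1$ respectively. It sends the uniform measure on $[0,1]$ to the uniform measure on $[-1,1]$. On the shell, define
\[
g_0\circ\psi=H(\theta,\beta(T)),\qquad g_1\circ\psi=H(\theta,-\beta(T)),
\]
and let both maps equal $\gamma(0)$ on the inner cube. Since $(\theta,\beta(T))$ and $(\theta,-\beta(T))$ have the same law, $g_0$ and $g_1$ have the same distribution on the cell. Coupling within cells, and weighting each cell by its volume, gives $g_0(s)=g_1(t)$ and $\|s-t\|\le C/K$.

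Each $g_j$ is $CK$-Lipschitz on every cell and agrees with $f_j$ on the cell boundaries. Given points in different cells, split a minimizing geodesic between them at a boundary point of each of the two cells. This shows that $g_j$ is $CK$-Lipschitz for geodesic distance, which is comparable to Euclidean distance on $\cM$.

It remains to check the homotopy classes. Consider the continuous functions $v:Q\to[-1,1]$ with $v=-1$ on $\partial Q$ and $|v(0)|\le1/2$. They form a convex set. Since $H$ is Lipschitz and independent of $\theta$ for $|v|\le1/2$, each of them defines a continuous map $\lambda\theta\mapsto H(\theta,v(\lambda\theta))$ on all of $Q$, and this map depends continuously on $v$. The choice $v=-(1+\lambda)/2$ gives $f_0\circ\psi$. The choice $v=\beta(T)$, extended by zero over the inner cube, gives $g_0\circ\psi$. So these two maps are homotopic relative to $\partial Q$. Reversing the signs of $v$ gives the same conclusion for $f_1$ and $g_1$. The homotopies fit together over $\cM$, which proves Lemma \ref{lem:manifold}.

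\begin{thebibliography}{99}

\bibitem{AL} E.~Aamari and C.~Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.}, 47:177--204, 2019.

\bibitem{AS} Y.~Aizenbud and B.~Sober. Non-parametric estimation of manifolds from noisy data. arXiv:2105.04754.

\bibitem{AB} S.~Alexander and R.~Bishop. Gauss equation and injectivity radii for subspaces in spaces of curvature bounded above. \emph{Geom. Dedicata}, 117:65--84, 2006.

\bibitem{Attali} D.~Attali, H.~Dal Poz Kou\v{r}imsk\'a, C.~Fillmore, I.~Ghosh, A.~Lieutier, E.~Stephenson and M.~Wintraecken. Tight bounds for the learning of homotopy \`a la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds. arXiv:2206.10485.

\bibitem{Bala} S.~Balakrishnan, A.~Rinaldo, D.~Sheehy, A.~Singh and L.~Wasserman. Minimax rates for homology inference. arXiv:1112.5627.

\bibitem{BEJM} U.~Bauer, H.~Edelsbrunner, G.~Jab{\l}o\'nski and M.~Mrozek. Persistence in sampled dynamical systems faster. arXiv:1709.04068.

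\bibitem{BLW} J.-D.~Boissonnat, A.~Lieutier and M.~Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J. Appl. Comput. Topol.}, 3:29--58, 2019.

\bibitem{CK} A.~Cloninger and T.~Klock. A deep network construction that adapts to intrinsic dimensionality beyond the domain. \emph{Neural Networks}, 141:404--419, 2021.

\bibitem{Divol} V.~Divol. Minimax adaptive estimation in manifold inference. arXiv:2001.04896.

\bibitem{DS} T.~Duchamp and W.~Stuetzle. Geometric properties of principal curves in the plane. In \emph{Robust Statistics, Data Analysis, and Computer Intensive Methods}, Lecture Notes in Statistics 109. Springer, 1996.

\bibitem{EJM} H.~Edelsbrunner, G.~Jab{\l}o\'nski and M.~Mrozek. The persistent homology of a self-map. \emph{Found. Comput. Math.}, 15:1213--1244, 2015.

\bibitem{Federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93:418--491, 1959.

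\bibitem{FMN} S.~Ferry, K.~Mischaikow and V.~Nanda. Reconstructing functions from random samples. \emph{J. Comput. Dyn.}, 1:233--248, 2014. arXiv:1310.3390.

\bibitem{GPVW} C.~Genovese, M.~Perone-Pacifico, I.~Verdinelli and L.~Wasserman. Minimax manifold estimation. \emph{J. Mach. Learn. Res.}, 13:1263--1291, 2012.

\bibitem{HKMP} S.~Harker, H.~Kokubu, K.~Mischaikow and P.~Pilarczyk. Inducing a map on homology from a correspondence. \emph{Proc. Amer. Math. Soc.}, 144:1787--1801, 2016.

\bibitem{Nash} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60:383--396, 1954.

\bibitem{NSW} P.~Niyogi, S.~Smale and S.~Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.}, 39:419--441, 2008.

\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

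\bibitem{PS} N.~Puchkin and V.~Spokoiny. Structure-adaptive manifold estimation. arXiv:1906.05014.

\bibitem{UB} M.~Unser and T.~Blu. Cardinal exponential splines: Part I, theory and filtering algorithms. \emph{IEEE Trans. Signal Process.}, 53:1425--1438, 2005.

\end{thebibliography}

\end{document}
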